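# BEYOND SUMMABLE ERRORS: A SQUARE VARIATION CRITERION FOR CONVEX OPTIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Convergence theorems for inexact optimization algorithms usually require absolutely summable errors. We determine the exact requirement in Euclidean spaces of dimension at least two. An error sequence preserves the convergence of the proximal point algorithm, for all solvable convex minimization problems and all nonsummable step sizes, if and only if its partial sums have finite 2-variation. The same criterion holds for the gradient method. Under standard assumptions on the parameters, it is also sufficient for forward-backward, block-iterative projection, and subgradient methods. In infinite-dimensional Hilbert spaces, we prove weak convergence when a nuclear form of the $p$-variation is finite for some $p<2$. There, $p=2$ is not enough, and the ordinary $p$-variation suffices only for $p=1$.

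## 1. INTRODUCTION

An inexact algorithm in a real Hilbert space $\mathcal H$ can be written as

$$x_{n+1}=x_n-u_n+e_n, \tag{1}$$

where $-u_n$ is the intended move and $e_n$ is an error. Suppose that the intended moves do not increase the distance to any solution. If $\sum\|e_n\|<+\infty$, the orbit is then a quasi-Fejér sequence, and the theory of Combettes [9] yields its convergence for a large class of methods. Summability is also the hypothesis of the classical results in [8], [11], [22].

This hypothesis cannot simply be deleted [9, Rem. 4.4], but it takes no account of cancellation between errors. The difficulty in exploiting cancellation is that the algorithm is nonlinear: it may reposition the iterate between two opposite errors so that both push it away from a solution. We ask which error sequences are harmless. The answer involves the following quantities.

**Definition 1.1** For $p\ge1$, the *$p$-variation* of a sequence $y$ on an interval $I\subset\mathbb N$ is

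$$V_p(y;I)=\sup\Big\{\Big(\sum_{j<k}\|y_{n_{j+1}}-y_{n_j}\|^p\Big)^{1/p}\;\Big|\;k\ge0,\ n_0<\dots<n_k\text{ in }I\Big\},$$

and $V_p(y)=V_p(y;\mathbb N)$. The *path* of $(e_n)_{n\ge0}$ is the sequence $s_n=\sum_{k<n}e_k$. Its *nuclear $p$-variation* $\mathcal N_p(s)$ is the infimum of $\sum_iV_p(\sigma_i)$ over all countable representations

$$s_n=\sum_i\sigma_{i,n}v_i,\qquad \|v_i\|=1,\quad \sigma_{i,n}\in\mathbb R,\quad\sigma_{i,0}=0. \tag{2}$$

The sequence $(e_n)_{n\geq0}$ is *balanced* if one of the following holds.

- $\dim\mathcal H<+\infty$ and $V_2(s)<+\infty$.
- $\mathcal N_p(s)<+\infty$ for some $p\in[1,2[$.

We have $V_p(s)\le\mathcal N_p(s)\le V_1(s)=\sum\|e_n\|$, and $\mathcal N_p(s)\le d\,V_p(s)$ if the errors lie in a subspace of dimension $d$. Balanced sequences form a shift-invariant vector space between $\ell^1(\mathcal H)$ and $\ell^2(\mathcal H)$. For example, if the successive nonzero errors are $(-1)^k\alpha_kv$, with $\|v\|=1$ and $\alpha_k\downarrow0$, then

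$$V_p(s)^p=\mathcal N_p(s)^p\le\sum_k\alpha_k^p. \tag{3}$$

Cancellation has mostly been studied in stochastic approximation. Stochastic quasi-Fejér arguments rely on conditional expectations [10], [21]. The pathwise conditions of [14] and [24] concern convergence to an isolated solution or to a set, and the single-limit theorem of [23] uses a Łojasiewicz inequality. Bounded errors lead to approximate solutions in [15]. The result closest to ours is [2, Thm. 2], on the finite-dimensional proximal gradient method. It assumes the convergence of $\sum e_n$, of $\sum\|e_n\|^2$, and of $\sum\langle T_nx_n\mid e_n\rangle$, where $T_n$ is the exact update. The last series depends on the unknown orbit. Our main task is to control such sums by a condition on the errors alone.

In Section 2 we introduce graded sequences and prove two estimates for them. These give an abstract convergence theorem in Section 3. In Section 4 we deduce that several algorithms tolerate balanced errors. In Section 5 we show that, if $2\le\dim\mathcal H<+\infty$, the condition $V_2(s)<+\infty$ is necessary and sufficient for the proximal point and gradient methods to converge for all solvable problems and all admissible step sizes. We also identify the exact range of exponents $p$ in infinite dimension, although we do not characterize the individual error sequences there.

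**Notation.** $P_S$ and $d_S$ are the projector onto and the distance to a closed convex set $S$. $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions, and $\operatorname{prox}_f=(\mathrm{Id}+\partial f)^{-1}$. For an interval $I\subset\mathbb N$, we put $I^-=\{n\in I\mid n+1\in I\}$. The constant $C$ may change from line to line. We use two elementary facts. If subintervals $J$ of $I$ pairwise share at most one point, then

$$\sum_JV_p(y;J)^p\le V_p(y;I)^p. \tag{4}$$

If the intervals $J$ partition $I$, an increasing sequence of indices enters and leaves each of them at most once. Hence

$$V_p(y;I)^p\le\sum_J\Big(V_p(y;J)^p+2^p\sup_{n\in J}\|y_n\|^p\Big). \tag{5}$$

## 2. GRADED SEQUENCES

### 2.1. Basic properties

A step of a minimization method approaches not only the solutions, but also all the points with a lower objective value. The next definition retains an approximate form of this property.

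**Definition 2.1** A sequence $(x_n)_{n\in I}$ satisfying (1) on $I^-$ is *graded* relative to $z\in\mathcal H$, with *tolerances* $(\beta_n)_{n\in I^-}$, if there exist *heights* $(\phi_n)_{n\in I}$ in $]-\infty,+\infty]$ such that, for every $n\in I^-$,

$$\|u_n\|^2\le\beta_n\quad\text{and}\quad\langle u_n\mid y-x_n\rangle\le\beta_n \tag{6}$$

for $y=z$ and for every $y=x_m$ such that $m\in I$ and $\phi_m\le\min\{\phi_n,\phi_{n+1}\}$.

The heights need not decrease. The restriction of a graded sequence to a subinterval is graded relative to $z$, and also relative to any iterate of least height in that subinterval.

For a finite interval $I=[a,b]$, we set $B=\sum_{n\in I^-}\beta_n$, $V=V_2(s;I)$, and

$$\rho^2=\|x_a-z\|^2+B+V^2,\qquad W=\max_{c\in I}\Big|\sum_{n=a}^{c-1}\langle x_n-z\mid e_n\rangle\Big|,\qquad E=\rho^2+W.$$

We write $B(J)$, $V(J)$, and $W(J)$ for the same quantities on a subinterval $J$.

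**Lemma 2.2** *Let $(x_n)_{n\in I}$ be graded relative to $z$, where $I=[a,b]$. Then*

(i) *$\|x_c-z\|^2+2\sum_{n=a}^{c-1}|\langle u_n\mid x_n-z\rangle|\le6E$ for every $c\in I$.*

(ii) *If $m\in I$ and $\phi_m\le\phi_n$ for every $n$ in a subinterval $J$, then $\sum_{n\in J^-}|\langle u_n\mid x_m-z\rangle|\le23E$.*

*Proof.* Assume that $z=0$. We have

$$\|x_{n+1}\|^2-\|x_n\|^2=2\langle x_n\mid e_n\rangle-2\langle u_n\mid x_n\rangle+\|e_n-u_n\|^2. \tag{7}$$

(i): Sum (7), using $|\langle u_n\mid x_n\rangle|\le\langle u_n\mid x_n\rangle+2\beta_n$ and $\sum\|e_n-u_n\|^2\le2V^2+2B$.

(ii): By (6) and (i), $\sum_{J^-}\langle u_n\mid x_m\rangle^+\le B+3E\le4E$. By (1) and (i),

$$\Big\|\sum_{n\in J^-}u_n\Big\|\le V+2\sqrt{6E}\le6\sqrt E. \tag{8}$$

Hence $|\sum_{J^-}\langle u_n\mid x_m\rangle|\le15E$, and the identity $|t|=2t^+-t$ gives the claim. □

### 2.2. Euclidean spaces

The following endpoint estimate is the heart of the paper. A lowest iterate supplies one direction in which the intended moves have controlled total length, and we remove such directions one at a time.

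**Proposition 2.3** *Suppose that $\dim\mathcal H=d<+\infty$. There is a constant $C_d$ such that every graded sequence on a finite interval $I$ satisfies*

$$W\le C_d\,\rho V\quad\text{and}\quad V_2(x;I)\le C_d\,\rho.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Assume that $z=0$. Let $\eta\in\,]0,1]$, to be fixed in Step 1. Call a subinterval $J$ *short* if, with $r=\|x_{\min J}\|$,

$$(\forall n\in J)\ \ \big|\|x_n\|-r\big|\le r/2\qquad\text{and}\qquad B(J)+\eta^{-2}V(J)^2\le r^2. \tag{9}$$

*Step 1: For a suitable $\eta$ depending only on $d$, every short interval satisfies*

$$W(J)\le CrV(J)\quad\text{and}\quad V_2(x;J)\le Cr. \tag{10}$$

This is clear if $r=0$, so let $r>0$. In this step $V$, $W$, $\rho$, and $E$ refer to $J$, and $a=\min J$. Note that $V\le\eta r$ and $r^2\le E\le2r^2+W$.

Take $m\in J$ of least height and put $v=x_m/\|x_m\|$. By Lemma 2.2(ii),

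$$\Lambda:=\sum_{n\in J^-}|\langle u_n\mid v\rangle|\le46E/r. \tag{11}$$

Let $Q$ be the projector onto $v^\perp$. For every point $y$ allowed in (6) on $J$, we have $\|y-x_n\|\le3r$. Therefore

$$\langle Qu_n\mid Qy-Qx_n\rangle\le\beta_n+3r|\langle u_n\mid v\rangle|.$$

Thus $(Qx_n)_{n\in J}$ is graded in $v^\perp$, with errors $Qe_n$, the same heights, and these enlarged tolerances. Its quantity $\rho^2$ is at most $139E$. The induction hypothesis gives, for $c\in J$,

$$\Big|\sum_{n=a}^{c-1}\langle Qx_n\mid Qe_n\rangle\Big|\le C\sqrt E\,V\quad\text{and}\quad V_2(Qx;J)\le C\sqrt E. \tag{12}$$

For the remaining coordinate, put $\xi_n=\langle x_n\mid v\rangle$ and $\sigma_n=\langle s_n-s_a\mid v\rangle$. Then $\xi_n=\xi_a+\sigma_n-\sum_{k=a}^{n-1}\langle u_k\mid v\rangle$. Consequently $V_2(\xi;J)\le V+\Lambda$, and

$$\sum_{n=a}^{c-1}\xi_n(\sigma_{n+1}-\sigma_n)=\xi_a\sigma_c+\frac12\Big(\sigma_c^2-\sum_{n=a}^{c-1}(\sigma_{n+1}-\sigma_n)^2\Big)-\sum_{k=a}^{c-1}\langle u_k\mid v\rangle(\sigma_c-\sigma_{k+1}).$$

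The modulus of the right-hand side is at most $(r+V+\Lambda)V$. Together with (11) and (12), this gives

$$W\le C'VE/r\le C'\eta E,$$

where $C'\ge1$ depends on $d$ but not on $\eta$. Choose $\eta=1/(2C')$. Then $E\le2r^2+E/2$, so $E\le4r^2$, and (10) follows.

*Step 2: Summation.*

Partition $I$ from left to right into short intervals $J_1,\dots,J_k$, each as long as possible. This can be done because singletons are short. Put $r_j=\|x_{\min J_j}\|$ and $R^2=\sum_jr_j^2$. Let $\widetilde J_j$ be $J_j$ together with the next index of $I$, if there is one.

The additional step changes $W(J_j)$ by at most $\frac32r_jV(\widetilde J_j)$. Hence (10), (4), and Cauchy–Schwarz give

$$W\le\sum_jW(\widetilde J_j)\le C\sum_jr_jV(\widetilde J_j)\le CRV. \tag{13}$$

Summing (7) over each $\widetilde J_j^-$ and using Lemma 2.2(i), we obtain

$$r_k^2+\sum_{j<k}|r_{j+1}^2-r_j^2|\le C(\rho^2+RV).$$

For $j<k$, the interval $\widetilde J_j$ is not short. Therefore

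$$r_j^2\le2|r_{j+1}^2-r_j^2|+B(\widetilde J_j)+\eta^{-2}V(\widetilde J_j)^2.$$

It follows that $R^2\le C(\rho^2+RV)$ and, since $V\le\rho$, that $R\le C\rho$. The first claim now follows from (13). The second follows from (5) and (10). □

### 2.3. Hilbert spaces

We use Young's inequality [25]: if $p,q\geq1$ and $1/p+1/q>1$, then real sequences $\xi$ and $\sigma$ satisfy

$$\Big|\sum_{n=a}^{c-1}(\xi_n-\xi_a)(\sigma_{n+1}-\sigma_n)\Big|\le C_{p,q}V_q(\xi;[a,c])\,V_p(\sigma;[a,c]). \tag{14}$$

**Proposition 2.4** *Let $1\le p<2<q$ with $1/p+1/q>1$. Let $(x_n)_{n\in I}$ be graded relative to $z$ on $I=[a,b]$, and suppose that $s$ has a representation (2) with $\theta(I):=\sum_iV_p(\sigma_i;I)<+\infty$. Put*

$$\widehat\rho^{\,2}=\|x_a-z\|^2+B+\theta(I)^2,\qquad X=\sup_{\|v\|\le1}V_q(\langle x\mid v\rangle;I).$$

*Then $X\le C\widehat\rho$ and $W\le C\widehat\rho\,\theta(I)$, where $C$ depends only on $p$ and $q$.*

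*Proof.* Assume that $z=0$. Applying (14) to each term of (2) gives

$$W\le(\|x_a\|+CX)\,\theta(I), \tag{15}$$

so it suffices to bound $X$. Fix $N$, and let $K$ be the least constant such that $X\le K\widehat\rho$ for all such data with at most $N$ steps. Since $X\le\sum(\|u_n\|+\|e_n\|)\le2\sqrt N\widehat\rho$, the constant $K$ is finite. We bound it independently of $N$. By scaling, assume that $\widehat\rho=1$. Then (15) gives $E\le C(1+K)$.

By (4) and Minkowski's inequality, $\omega(J)=B(J)+\theta(J)^2$ is superadditive over intervals which share at most one point. Let $M\geq1$ be an integer. Taking maximal intervals from left to right, we partition $I$ into at most $M+1$ *blocks* on which $\omega\le1/M$.

Call $t$ a *record* if $\phi_t\le\phi_n$ for every $n\le t$ in its block, and let $\tau(n)$ be the last record not exceeding $n$. Then $\phi_{\tau(n)}\le\phi_n$. We fix $\|v\|\le1$ and split $x_n=x_{\tau(n)}+(x_n-x_{\tau(n)})$.

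*Step 1: Excursions.*

For a record $t$, the sequence is graded relative to its initial point $x_t$ on the interval $J=\tau^{-1}(t)$. Hence both the $q$-variation and the maximum modulus of $\zeta_n=\langle x_n-x_{\tau(n)}\mid v\rangle$ on $J$ are at most $K\omega(J)^{1/2}$. By (5),

$$V_q(\zeta;I)^q\le(1+2^q)K^q\sum_J\omega(J)^{q/2}\le(1+2^q)K^qM^{1-q/2}.$$

We fix $M$, depending only on $q$, so that $V_q(\zeta;I)\le K/2$.

*Step 2: Records.*

Let $t_1<t_1'\le t_2<\dots\le t_k<t_k'$ be records in one block. Put

$$G_j=s_{t_j'}-s_{t_j},\qquad U_j=\sum_{t_j\le n<t_j'}u_n=G_j-x_{t_j'}+x_{t_j},\qquad Y_j=\sum_{i\le j}\varsigma_iU_i,$$

where $\varsigma_i\in\{-1,1\}$ satisfies $\varsigma_i\langle U_i\mid v\rangle\ge0$. Lemma 2.2(ii) gives $|\langle Y_{j-1}\mid x_t\rangle|\le23E$ for $t\in\{t_j,t_j'\}$, and (8) gives $\|U_j\|^2\le36E$. Thus

$$\|Y_j\|^2\le\|Y_{j-1}\|^2+CE+2\|Y_{j-1}\|\,\|G_j\|.$$

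Since $\sum_j\|G_j\|\le\sqrt k\,V\le\sqrt{kE}$, we get $\max_j\|Y_j\|\le C\sqrt{kE}$. In turn,

$$\sum_{j\le k}|\langle x_{t_j'}-x_{t_j}\mid v\rangle|\le C\sqrt{kE}.$$

In any subdivision of a block, the $k$th largest increment of $\langle x_{\tau(n)}\mid v\rangle$ therefore has modulus at most $C\sqrt{E/k}$. As $q>2$, the $q$-variation of this sequence on a block is at most $C\sqrt E$. By (5), the same holds on $I$ with a larger constant.

The two steps give $K\le K/2+C\sqrt{1+K}$. Hence $K\le C$. □

**Remark 2.5** Definition 2.1 is inspired by self-contracted curves, which have finite length when they are bounded in a Euclidean space [12], [18]. Several exact algorithms generate self-contracted sequences [6], but errors destroy this property. The removal of one direction at a time is reminiscent of the proof of the perceptron boundedness theorem [5]. The bound on $X$ is analogous to Lépingle's martingale inequality [16].

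## 3. A CONVERGENCE PRINCIPLE

We now assume that the tolerances are controlled by the progress of the intended moves toward $z$, namely by

$$\Delta_n=\|x_n-z\|^2-\|x_n-u_n-z\|^2=2\langle u_n\mid x_{n+1}-z\rangle+\|u_n\|^2-2\langle u_n\mid e_n\rangle. \tag{16}$$

**Theorem 3.1** *Let $(x_n)_{n\ge0}$ be graded relative to $z$, with balanced errors. Suppose that there exist $\kappa\ge0$ and $\varepsilon\ge0$ such that*

$$(\forall N\in\mathbb N)\quad\sum_{n<N}\beta_n\le\kappa\sum_{n<N}\Delta_n+\varepsilon. \tag{17}$$

*Then $(x_n)_{n\geq0}$ converges weakly and*

$$\sum_{n\ge0}\big(\beta_n+|\langle u_n\mid x_n-z\rangle|\big)<+\infty. \tag{18}$$

*Moreover:*

(i) *If $\dim\mathcal H=d<+\infty$, then $V_2(x)\le C_{d,\kappa}\big(\|x_0-z\|+V_2(s)+\sqrt\varepsilon\big)$.*

(ii) *If $1\le p<2<q$ and $\|v\|\le1$, then $V_q(\langle x\mid v\rangle)\le C_{p,q,\kappa}\big(\|x_0-z\|+\mathcal N_p(s)+\sqrt\varepsilon\big)$.*

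*Proof.* In case (i), put $\theta=V_2(s)$. In case (ii), we may assume that $\mathcal N_p(s)<+\infty$, and we take a representation (2) with $\theta=\sum_iV_p(\sigma_i)\le2\mathcal N_p(s)$. Since $V_q$ decreases with $q$, we may also assume that $1/p+1/q>1$.

Work on $[0,N]$ and put $R^2=\|x_0-z\|^2+B+\theta^2$. Propositions 2.3 and 2.4 give $W\le CR\theta$. By (1),

$$\sum_{n<N}\Delta_n=\|x_0-z\|^2-\|x_N-z\|^2+\sum_{n<N}\big(2\langle x_n-u_n-z\mid e_n\rangle+\|e_n\|^2\big)\le\|x_0-z\|^2+CR\theta.$$

Hence (17) yields

$$R^2\le(1+\kappa)\|x_0-z\|^2+\theta^2+\varepsilon+C\kappa R\theta.$$

Thus $R\le C(\|x_0-z\|+\theta+\sqrt\varepsilon)$ uniformly in $N$. The two propositions now give (i) and (ii), and Lemma 2.2(i) gives (18) and the boundedness of the orbit. A real sequence of finite $q$-variation converges. Hence $(\langle x_n\mid v\rangle)_{n\geq0}$ converges for every $v$, and the orbit converges weakly. □

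## 4. APPLICATIONS TO INEXACT ALGORITHMS

The results of this section hold orbit by orbit, so the errors may depend on the iterates. Boundedness of the orbit is never assumed.

### 4.1. Forward-backward method

Let $g\in\Gamma_0(\mathcal H)$, and let $h\colon\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, where $L\ge0$. Suppose that $F=g+h$ has a minimizer $z$. The proximal point, gradient, and projected gradient methods are special cases of the following scheme.

**Algorithm 4.1** Fix $x_0\in\mathcal H$ and step sizes $\gamma_n>0$ such that $\sum\gamma_n=+\infty$ and $\sup_n(\gamma_nL)<2$. Iterate

$$p_{n+1}=\operatorname{prox}_{\gamma_ng}\big(x_n-\gamma_n\nabla h(x_n)+e_n'\big),\qquad x_{n+1}=p_{n+1}+e_n''.$$

**Theorem 4.2** *If $(e_n')_{n\geq0}$ and $(e_n'')_{n\geq0}$ are balanced, the orbit $(x_n)_{n\geq0}$ of Algorithm 4.1 converges weakly to a minimizer of $F$, and $\sum\gamma_n(F(p_{n+1})-\min F)<+\infty$.*

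*Proof.* Put $p_0=x_0$, $e''_{-1}=0$, and $e_n=e_n'+e''_{n-1}$. Then $(e_n)_{n\geq0}$ is balanced and $p_{n+1}=p_n-u_n+e_n$, where

$$u_n=x_n+e_n'-p_{n+1}\in\gamma_n\big(\nabla h(x_n)+\partial g(p_{n+1})\big).$$

Convexity and the descent lemma give, for every $y\in\mathcal H$,

$$\langle u_n\mid y-p_{n+1}\rangle\le\gamma_n\big(F(y)-F(p_{n+1})\big)+\tfrac12\gamma_nL\|e_n'-u_n\|^2.$$

Hence, with $\beta_n=2(\|u_n\|^2+\|e_n'\|^2+\|e_n\|^2)$,

$$\langle u_n\mid y-p_n\rangle\le\gamma_n\big(F(y)-F(p_{n+1})\big)+\beta_n. \tag{19}$$

Thus $(p_n)_{n\geq0}$ is graded, with heights $F(p_n)$.

Next, $-\nabla h(z)\in\partial g(z)$, and the Baillon–Haddad theorem [3] gives $\|\nabla h(x)-\nabla h(z)\|^2\le L\langle\nabla h(x)-\nabla h(z)\mid x-z\rangle$. Therefore

$$\langle u_n\mid p_{n+1}-z\rangle\ge\gamma_n\langle\nabla h(x_n)-\nabla h(z)\mid p_{n+1}-z\rangle\ge-\tfrac14\gamma_nL\|e_n'-u_n\|^2.$$

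Since $\sup_n(\gamma_nL)<2$, (16) applied to $(p_n)_{n\geq0}$ gives $\Delta_n\ge c\|u_n\|^2-C(\|e_n'\|^2+\|e_n\|^2)$ for some $c>0$. Balanced sequences are square summable, so (17) holds.

By Theorem 3.1, $(p_n)_{n\geq0}$ converges weakly, and $(x_n)_{n\geq0}$ has the same limit. The summability claim follows from (18) and (19) with $y=z$. It implies that $\varliminf F(p_n)=\min F$. The limit is therefore a minimizer, by weak lower semicontinuity. □

**Remark 4.3** Theorem 4.2 weakens the summability assumption made for these methods in [8], [9, Thm. 5.9], and [11]. The nonsummable errors of [9, Rem. 5.7] become summable when the iteration is written in the form (1). Even without errors, Theorem 3.1(ii) quantifies weak convergence: for $q>2$ and $\|v\|\le1$, the sequence $\langle x_n\mid v\rangle$ makes $O((\|x_0-z\|/\lambda)^q)$ oscillations of size $\lambda$, independently of the dimension.

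### 4.2. Proximal point algorithm

A monotone operator $A$ is *angle-bounded* [7] if there exists $\sigma\geq0$ such that

$$\langle x^*-z^*\mid y-x\rangle\le\sigma\langle y^*-z^*\mid y-z\rangle \tag{20}$$

for all $(x,x^*)$, $(y,y^*)$, and $(z,z^*)$ in its graph. Examples are subdifferentials and strongly monotone Lipschitz operators.

**Theorem 4.4** *Let $A$ be maximal monotone and angle-bounded, with a zero $z$. Let $\gamma_n>0$ satisfy $\sum\gamma_n=+\infty$, and let $(e_n'')_{n\geq0}$ be balanced. Then every orbit of $x_{n+1}=(\mathrm{Id}+\gamma_nA)^{-1}x_n+e_n''$ converges weakly to a zero of $A$.*

*Proof.* Put $p_0=x_0$, $p_{n+1}=x_{n+1}-e_n''$, $e_0=0$, and $e_{n+1}=e''_n$. Then $p_{n+1}=p_n-u_n+e_n$ with $u_n\in\gamma_nAp_{n+1}$. Set

$$\phi_0=+\infty,\qquad\phi_{n+1}=\langle u_n\mid p_{n+1}-z\rangle/\gamma_n\ge0.$$

If $\phi_m\le\phi_{n+1}$, then (20) gives $\langle u_n\mid p_m-p_{n+1}\rangle\le\sigma\gamma_n\phi_{n+1}$. Hence $(p_n)_{n\geq0}$ is graded, with $\beta_n=\sigma\gamma_n\phi_{n+1}+\|u_n\|^2+\|e_n\|^2$. Moreover, $\Delta_n\ge2\gamma_n\phi_{n+1}+\frac12\|u_n\|^2-2\|e_n\|^2$, so (17) holds.

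Theorem 3.1 gives $p_n\rightharpoonup x$ and $\sum\gamma_n\phi_{n+1}<+\infty$, whence $\varliminf\phi_n=0$. For $(y,y^*)$ in the graph of $A$ and $n\geq1$, (20) gives $\langle y^*\mid p_n-y\rangle\le\sigma\phi_n$. Thus $\langle y^*\mid x-y\rangle\le0$, and $0\in Ax$ by maximality. □

### 4.3. Block-iterative projections

Let $S_1,\dots,S_m$ be closed convex sets with a common point $z$.

**Algorithm 4.5** Fix $x_0\in\mathcal H$, $\delta\in\,]0,1[$, and an integer $M\ge1$. Iterate

$$x_{n+1}=x_n+\lambda_n\Big(\sum_{i\in I_n}\omega_{i,n}P_{S_i}x_n-x_n\Big)+e_n.$$

Here $\lambda_n\in[\delta,2-\delta]$, $\omega_{i,n}\ge\delta$, $\sum_{i\in I_n}\omega_{i,n}=1$, and any $M$ consecutive blocks $I_n\subset\{1,\dots,m\}$ cover $\{1,\dots,m\}$.

**Theorem 4.6** *If $(e_n)_{n\geq0}$ is balanced, the orbit of Algorithm 4.5 converges weakly to a point of $\bigcap_iS_i$.*

*Proof.* Put $\phi_n=\max_id_{S_i}(x_n)^2$ and $\psi_n=\sum_{i\in I_n}\omega_{i,n}d_{S_i}(x_n)^2$. Then $\|u_n\|^2\le\lambda_n^2\psi_n\le4\phi_n$. For all $y$ and $i$,

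$$\langle x_n-P_{S_i}x_n\mid y-x_n\rangle\le d_{S_i}(x_n)d_{S_i}(y)-d_{S_i}(x_n)^2\le\tfrac14d_{S_i}(y)^2.$$

Hence the orbit is graded, with $\beta_n=4\phi_n$, and $\Delta_n\ge\lambda_n(2-\lambda_n)\psi_n\ge\delta^2\psi_n$.

For $n\ge M$, every set has been used during the preceding $M$ iterations. Distance functions are nonexpansive, so

$$\phi_n\le C\sum_{k=n-M}^{n-1}\big(\psi_k+\|e_k\|^2\big).$$

This proves (17). By Theorem 3.1, the orbit converges weakly and $\phi_n\to0$. The limit therefore belongs to every $S_i$. □

### 4.4. Subgradient methods

**Theorem 4.7** *Let $f\colon\mathcal H\to\mathbb R$ be continuous and convex, let $g_n\in\partial f(x_n)$, and let $(e_n)_{n\geq0}$ be balanced.*

(i) *Suppose that $f$ attains its minimum on a closed convex set $D$. Let $x_0\in D$ and $x_{n+1}=P_D(x_n-\gamma_ng_n+e_n)$, where $\gamma_n\geq0$, $\sum\gamma_n=+\infty$, and $\sum\gamma_n^2\|g_n\|^2<+\infty$. Then the orbit converges weakly to a minimizer of $f$ on $D$.*

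(ii) *Suppose that $\{f\le0\}\ne\varnothing$ and that $\partial f$ is bounded on bounded sets. Let $\lambda_n\in[\delta,2-\delta]$ with $\delta>0$. In (1), take $u_n=\lambda_nf(x_n)g_n/\|g_n\|^2$ if $f(x_n)>0$, and $u_n=0$ otherwise. Then the orbit converges weakly to a point of $\{f\le0\}$.*

*Proof.* Let $z$ be a solution and put $\phi_n=f(x_n)$.

(i): Define $u_n$ by (1). The vector $u_n-\gamma_ng_n$ is normal to $D$ at $x_{n+1}$. Hence, with $\varepsilon_n=2(\gamma_n^2\|g_n\|^2+\|e_n\|^2)$, every $y\in D$ satisfies

$$\begin{aligned}\langle u_n\mid y-x_n\rangle&\le\gamma_n\big(f(y)-f(x_n)\big)+\langle\gamma_ng_n-u_n\mid u_n-e_n\rangle\\&\le\gamma_n\big(f(y)-f(x_n)\big)-\tfrac34\|u_n\|^2+\varepsilon_n.\end{aligned}$$

We may take $\beta_n=\|u_n\|^2+\varepsilon_n$, and $\Delta_n\ge\frac12\|u_n\|^2-2\varepsilon_n$. Theorem 3.1 gives weak convergence and $\sum\gamma_n(f(x_n)-f(z))<+\infty$.

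(ii): We may take $\beta_n=\|u_n\|^2$, and $\Delta_n\ge(2/\lambda_n-1)\|u_n\|^2$. Theorem 3.1 gives weak convergence and $u_n\to0$. Hence $f(x_n)^+\to0$.

In both cases, weak lower semicontinuity identifies the limit. □

**Remark 4.8** For exact versions of these methods, see [1], [4], and [20]. The choice $f=(\sum_i\omega_id_{S_i}^2)^{1/2}$ in (ii) gives Pierra's extrapolated method [19], with errors added after extrapolation. Theorem 4.6 allows more general errors than [9, Thm. 6.6], but the latter covers more general operators and countably many sets.

### 4.5. Dependent noise

The next result requires neither independence nor a martingale structure.

**Corollary 4.9** *Let $(v_i)$ be a countable orthonormal basis of $\mathcal H$ and let $1/2\le H<\alpha\le1$. Let $(\xi_n)_{n\geq0}$ be random vectors such that, for every $i$ and every finite interval $J$,*

$$\mathsf E\Big|\sum_{n\in J}\langle\xi_n\mid v_i\rangle\Big|^2\le\chi_i^2|J|^{2H},\qquad\text{where }\chi_i\geq0\text{ and }\sum_i\chi_i<+\infty.$$

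*In Algorithm 4.1, take $\gamma_n=\gamma_0(n+1)^{-\alpha}$, $e_n'=\gamma_n\xi_n$, and $e_n''=0$. Then the orbit converges weakly to a minimizer almost surely.*

*Proof.* Take $p\in\,]1/\alpha,2[$. For a subinterval $J$ of the block $2^k\le n+1<2^{k+1}$, put $Z_J=\sum_{n\in J}\gamma_n\langle\xi_n\mid v_i\rangle$. Abel summation gives $(\mathsf EZ_J^2)^{1/2}\le\gamma_0\chi_i2^{-k\alpha}|J|^H$.

Each such interval is a disjoint union of dyadic subintervals of the block, with at most two of each length. As in the variational Rademacher–Menshov argument [17], the $p$-variation contributed by the block is therefore at most

$$2\sum_{l=0}^k\Big(\sum_{J\text{ dyadic},\,|J|=2^l}|Z_J|^p\Big)^{1/p}.$$

By Jensen's inequality, its expectation is at most $2\gamma_0\chi_i(k+1)2^{k(\max\{H,1/p\}-\alpha)}$. Summing over $k$ and $i$, we find that $\mathcal N_p(s)<+\infty$ almost surely. Theorem 4.2 applies. □

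The condition $\alpha>H$ is optimal. Take $g=h=0$ on $\mathbb R$ and fractional Gaussian noise of index $H$. If $\alpha\le H$, the increments of the orbit over the dyadic blocks are Gaussian with variances bounded away from zero.

## 5. NECESSITY OF THE CONDITIONS

### 5.1. The characterization in Euclidean spaces

We can now state the main result.

**Theorem 5.1** *Suppose that $2\le\dim\mathcal H<+\infty$, and let $(e_n)_{n\geq0}$ be a sequence in $\mathcal H$ with path $s$. The following are equivalent.*

(i) $V_2(s)<+\infty$.

(ii) *For every $f\in\Gamma_0(\mathcal H)$ with a minimizer, and every nonsummable sequence $(\gamma_n)_{n\geq0}$ in $]0,+\infty[$, every orbit of $x_{n+1}=\operatorname{prox}_{\gamma_nf}x_n+e_n$ converges to a minimizer of $f$.*

(iii) *For every convex $f$ with a minimizer and a 1-Lipschitz gradient, and every nonsummable sequence $(\gamma_n)_{n\geq0}$ in $]0,1]$, every orbit of $x_{n+1}=x_n-\gamma_n\nabla f(x_n)+e_n$ converges to a minimizer of $f$.*

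*Proof.* By Theorem 4.2, (i) implies (ii) and (iii). Now assume (ii) or (iii). Taking $f=0$ shows that $s$ converges.

Suppose that $V_2(s)=+\infty$. Since $s$ is bounded, each of its tails has infinite 2-variation. Hence there exist indices $n_0<n_1<\cdots$ such that $\sum_j\|s_{n_{j+1}}-s_{n_j}\|^2=+\infty$. For at least one vector $v$ of any orthonormal pair, the projector $Q$ onto $v^\perp$ then satisfies

$$\sum_j\|Q(s_{n_{j+1}}-s_{n_j})\|^2=+\infty. \tag{21}$$

Let $U$ be the closed unit ball and set

$$f=\tfrac12\|\cdot\|^2-\tfrac12d_U^2-\langle\cdot\mid v\rangle.$$

The gradient $\nabla f=P_U-v$ is monotone and 1-Lipschitz, and it vanishes at $v$. Take $\gamma_n=1$ for $n\in\{n_j\}_{j\geq0}$, and $\gamma_n=2^{-n}$ otherwise.

Both algorithms read $x_{n+1}=x_n-\gamma_ng_n+e_n$. Here $g_n=\nabla f(w_n)$, and $w_n$ is $x_n$ or $x_n-\gamma_ng_n$. Since $\|g_n+v\|\le1$, we have $\|g_n\|\le2$ and $-\langle g_n\mid v\rangle\ge\|g_n\|^2/2$. Thus

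$$\tfrac12\sum_{n<N}\gamma_n\|g_n\|^2\le\langle x_N-x_0-s_N\mid v\rangle.$$

The orbit is bounded, so $(g_{n_j})_{j\geq0}$ is square summable. Since $Qw_n=\max\{1,\|w_n\|\}\,Qg_n$, so is $(Qx_{n_j})_{j\geq0}$. But

$$Q(s_{n_{j+1}}-s_{n_j})=Qx_{n_{j+1}}-Qx_{n_j}+Qg_{n_j}+\sum_{n_j<n<n_{j+1}}2^{-n}Qg_n.$$

Each term on the right is square summable in $j$, which contradicts (21). □

**Remark 5.2** Two comments delimit the theorem.

- The necessity proof adapts the step sizes to the errors. With $n_j=j$, it also shows that $\sum\|e_n\|^2<+\infty$ is necessary when $\gamma_n\equiv1$. By (3) with $\alpha_k=k^{-1/2}$, no exponent $p>2$ is sufficient even for unit steps.
- Angle-boundedness cannot be removed from Theorem 4.4. Let $A$ be multiplication by $\mathrm i$ on $\mathbb C=\mathbb R^2$. Then $N\ge3$ resolvent steps with $\gamma=\tan(\pi/N)$ multiply the iterate by $-\cos^N(\pi/N)$, which tends to $-1$. Start at $1$, perform half-turns with summable losses of norm, and add the error $(-1)^k/k$ after the $k$th one. The orbit is unbounded, although $V_p(s)<+\infty$ for every $p>1$.

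### 5.2. Infinite-dimensional spaces

The counterexamples rest on two lemmas. The second uses the idea of turning a vector through many small projections, as in Hundal's example [13].

**Lemma 5.3** *Let $D_0\supset D_1\supset\cdots$ be closed convex cones and let $y_{n+1}=P_{D_n}y_n+e_n$. There exist step sizes $\gamma_n\ge1$ and a convex function $f$, with a Lipschitz gradient and minimized at $0$, such that the orbit $x_0=y_0$, $x_{n+1}=\operatorname{prox}_{\gamma_nf}x_n+e_n$ satisfies $\sup_n\|x_n-y_n\|\le2$.*

*Proof.* Choose $\theta_n\in\,]0,1/2]$ such that $3\theta_n\|y_n\|^2\le4^{-n}$. Put $\alpha_0=1$, $\alpha_{n+1}=\theta_n^2\alpha_n$, $\gamma_n=1/(\theta_n\alpha_n)$, and $f=\frac12\sum_k\alpha_kd_{D_k}^2$.

Let $p=\operatorname{prox}_{\gamma_nf}y_n$, $\pi=P_{D_n}y_n$, and $t=d_{D_n}(p)$. Comparing the proximal objective at $p$ and at $\pi$ gives

$$\|p-y_n\|^2+t^2/\theta_n\le\|\pi-y_n\|^2+2\theta_n\|y_n\|^2.$$

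The projection inequality gives

$$\|p-y_n\|^2\ge\|p-\pi\|^2+\|\pi-y_n\|^2-2t\|y_n\|.$$

Hence $\|p-\pi\|^2\le3\theta_n\|y_n\|^2\le4^{-n}$. The claim follows because proximity operators are nonexpansive. □

**Lemma 5.4** *Let $K$ be a closed convex cone whose elements have nonnegative scalar products with each other. Let $a\in K$ be a unit vector and suppose that $P_Ky\in\mathbb R_+a$. Then successive projections onto finitely many decreasing closed convex cones, contained in $\overline{K+\mathbb R_+y}$ and ending with $K$, carry $y$ to a point $Ra$ with $R$ as close to $\|y\|$ as desired.*

*Proof.* We may assume that $y\notin K$. Let $\nu$ be the unit vector in the direction of $y-P_Ky$. It belongs to the polar cone of $K$.

If $P_Ky\neq0$, then $\nu\perp a$. If $P_Ky=0$, then $\langle\nu\mid a\rangle\leq0$, and a strict inequality is possible. **We therefore narrow the statement by adding the hypothesis $\langle y\mid a\rangle\ge0$**, which holds in both applications below. It ensures that $\nu\perp a$ in either case.

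Put $c(t)=(\cos t)a+(\sin t)\nu$. Then $y=\|y\|c(t_0)$ for some $t_0\in\,]0,\pi/2]$. The cones $K(t)=\overline{K+\mathbb R_+c(t)}$ increase with $t\in[0,t_0]$. The vector $c'(t)=-(\sin t)a+(\cos t)\nu$ is orthogonal to $c(t)$ and polar to $K(t)$. Therefore

$$P_{K(t)}c(t+\tau)=(\cos\tau)\,c(t)\qquad(0\le t\le t+\tau\le t_0).$$

Using $N$ equal angular steps gives $R=\|y\|\cos^N(t_0/N)$, which tends to $\|y\|$. □

**Theorem 5.5** *Suppose that $\dim\mathcal H=+\infty$. For each property below, there exist errors with that property, step sizes $\gamma_n\ge1$, and a convex function $f$ with a minimizer and a Lipschitz gradient, such that $x_{n+1}=\operatorname{prox}_{\gamma_nf}x_n+e_n$ has an unbounded orbit.*

(i) *$V_p(s)<+\infty$ for every $p>1$.*

(ii) *The errors are collinear and $\mathcal N_2(s)=V_2(s)<+\infty$.*

*Proof.* By Lemma 5.3, it suffices to construct an unbounded orbit of perturbed projections onto decreasing cones. We alternate a single error with an error-free turn supplied by Lemma 5.4. Let $(v_k)_{k\ge0}$ be orthonormal.

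(i): Let $K_k$ be the closed convex cone generated by $\{v_j\}_{j\ge k}$, and start at $v_1$. At the point $R_kv_k$, add the error $v_k/k$. Then turn onto the ray $\mathbb R_+v_{k+1}\subset K_{k+1}$, losing at most $1/(2k)$ in norm. We obtain $R_k\to+\infty$. By orthogonality, $V_p(s)^p\le\sum k^{-p}<+\infty$ for $1<p\le2$, and hence $V_p(s)<+\infty$ for every $p>1$.

(ii): Put $\epsilon=1/25$. For $k\ge1$ and $t\in[1,2]$, set

$$h_k=\frac{v_k}{2k}+\sum_{j>k}\frac{v_j}{j},\qquad a_k(t)=h_k+(-1)^k\frac{t\epsilon}{k}v_0,\qquad a_k=a_k(1).$$

Let $K_k$ be the closed convex cone generated by $\{a_j(t)\mid j\ge k,\ t\in[1,2]\}$. For $k<j$,

$$\langle h_k\mid h_j\rangle=\frac1{2j^2}+\sum_{i>j}\frac1{i^2}=\|h_j\|^2+\frac1{4j^2}\ge\frac1{2j}. \tag{22}$$

Hence all the generators have positive scalar products with each other. Moreover, $1/(2j)\le\|a_j\|^2\le3/j$.

We claim that $P_{K_{k+1}}a_k(t)\in\mathbb R_+a_{k+1}$. Put $\mu=\langle a_k(t)\mid a_{k+1}\rangle/\|a_{k+1}\|^2$ and $\nu=a_k(t)-\mu a_{k+1}$, so that $\nu\perp a_{k+1}$. By (22),

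$$\frac{1/4-5\epsilon^2}{(k+1)^2}\le\langle a_k(t)-a_{k+1}\mid a_{k+1}\rangle\le\frac1{4(k+1)^2}.$$

Thus $1+1/(25k)\le\mu\le2$ and $0\le(-1)^k\langle\nu\mid v_0\rangle\le4\epsilon/k$. For $t'\in[1,2]$, it follows that

$$\langle\nu\mid a_{k+1}(t')\rangle=(-1)^{k+1}\frac{(t'-1)\epsilon}{k+1}\langle\nu\mid v_0\rangle\le0.$$

For $j\ge k+2$, (22) gives

$$\langle\nu\mid a_j(t')\rangle\le-\frac{\mu-1}{2j}+\frac{8\epsilon^2}{kj}\le\frac1{kj}\Big(\frac8{625}-\frac1{50}\Big)<0.$$

Hence $\nu$ is polar to $K_{k+1}$, and the claim is proved.

Now put $\alpha_k=1/(\sqrt k\log(k+2))$ and $R_1=100$. At the point $R_ka_k/\|a_k\|$, where $R_k\ge100$, add the error $(-1)^k\alpha_kv_0$. The result is a positive multiple of $a_k(t)$, with

$$t=1+\frac{k\alpha_k\|a_k\|}{\epsilon R_k}\in[1,2].$$

It therefore belongs to $K_k$. Its norm is at least

$$R_k+\frac{\epsilon\alpha_k}{k\|a_k\|}\ge R_k+\frac{\epsilon\alpha_k}{\sqrt{3k}}.$$

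Turn onto $\mathbb R_+a_{k+1}$ through cones lying between $K_k$ and $K_{k+1}$, losing at most half of this gain. Since $\sum\alpha_k/\sqrt k=+\infty$, we obtain $R_k\uparrow+\infty$. On the other hand, (3) gives $V_2(s)^2\le\sum\alpha_k^2<+\infty$. □

**Remark 5.6** For the proximal minimization algorithm with arbitrary nonsummable step sizes, Theorems 4.2, 5.1, and 5.5 give the exact ranges of $p\geq1$ for which a finite variation guarantees weak convergence.

| Space | $V_p(s)<+\infty$ suffices | $\mathcal N_p(s)<+\infty$ suffices |
|---|---|---|
| $2\le\dim\mathcal H<+\infty$ | if and only if $p\le2$ | if and only if $p\le2$ |
| $\dim\mathcal H=+\infty$ | if and only if $p=1$ | if and only if $p<2$ |
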